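\documentclass[reqno,12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title[Gaussian Domination for Quantization and Pruning]{A Short Proof of Gaussian Domination for Stochastic Quantization and Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error guarantees of H.~Zhang and R.~Saab for stochastic quantization and pruning of neural networks rest on one theorem: the accumulated error is dominated in the convex order by an isotropic Gaussian vector. This paper gives a short, self-contained proof of that theorem with the same constant. We write the error as an explicit weighted average of the Gaussian vector itself and apply Jensen's inequality once. The proof needs no auxiliary results on convex ordering and no matrix inequalities.
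\end{abstract}

\maketitle

\section{Introduction}

A trained neural network becomes cheaper to store and evaluate when its weights are rounded to a small alphabet (quantization) or when many of them are set to zero (pruning). Path-following methods (e.g., \cite{LS, SPFQ, ZZS}) process one weight at a time, using each new weight to offset the error made so far. H.~Zhang and Saab \cite{ZS} treat quantization, pruning, and their combination with a single stochastic algorithm of this kind. Their main result \cite[Theorem 4.2]{ZS} bounds its error, in the convex order, by a Gaussian vector whose variance depends on the data only through the largest column norm.

The proof in \cite{ZS} follows the analysis of the self-balancing walk by Alweiss, Liu, and Sawhney \cite{ALS}, a technique also used for other quantizers (e.g., \cite{ZZCS, SPFQ}). It carries a convex ordering through every step of the algorithm, against a Gaussian whose covariance keeps changing. A second induction bounds these covariances, and a comparison between two Gaussians finishes the argument. Five auxiliary facts about convex ordering are used along the way. For related walks one can instead induct on moment generating functions (e.g., \cite{DM}), but this gives only a subgaussian bound. Recovering convex domination from such a bound calls for van Handel's much deeper comparison theorem \cite{vH} and loses a constant factor.

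We replace the chain of comparisons by a formula. For the error $u_t$ after $t$ steps, we exhibit a vector $G_t$ with exactly the desired Gaussian law, independent of the algorithm, and a weight $D\geq0$ such that
$$
u_t=\E_g[DG_t],\qquad \E_gD=\E_{\T}D=1.
$$
Here $\E_g$ averages over the Gaussian variables and $\E_{\T}$ over the algorithm. The theorem is then immediate from Jensen's inequality.

Both ingredients have precedents. The weight $D$ is a classical Riesz product, and each of its factors is the density of the scalar coupling in \cite[Lemma 2.6]{ALS}. That bounded martingale differences are dominated by independent signs or Gaussians is well known; see Pisier \cite[Remark 8 and Lemma 10]{P}, and Davis and Power \cite[Theorem 19]{DP} for a general principle. The vector $G_t$ comes from a stationary Ornstein--Uhlenbeck recursion. The idea of keeping a Gaussian law invariant appears in the vector balancing algorithm of Liu, Sah, and Sawhney \cite{LSS} (see also \cite{AA, CGRT}). Those works design new walks with this property, while here the algorithm is unchanged and only the comparison process is stationary. Our contribution is to combine the two ingredients into a direct proof, which invokes none of these results.

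Sections \ref{notation} and \ref{algorithm} fix notation and recall the algorithm. The theorem and its entire proof are in Section \ref{theory}. For completeness, Section \ref{applications} derives the error bounds for quantization and pruning.

\section{Notation}\label{notation}

A layer has a weight matrix $W\in\R^{N_0\times N_1}$, whose columns are its \emph{neurons}, and an entrywise activation function $\rho$. It maps a fixed data matrix $X\in\R^{m\times N_0}$ to $\rho(XW)$. The columns of $X$ are $X_1,\dots,X_{N_0}$. They are taken to be nonzero, since the algorithm divides by their norms, and we put $e_i=X_i/\|X_i\|$, where $\|\cdot\|$ is the Euclidean norm. We write $\mathcal{N}(0,\Sigma)$ for the centered Gaussian law with covariance $\Sigma$. A \emph{stochastic operator} $\T$ takes a real number $v$ and returns a random real number $\T(v)$, using fresh randomness at each call.

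\section{Stochastic Path Following Compression}\label{algorithm}

Algorithm \ref{algo} is \cite[Algorithm 2]{ZS} in the single-layer setting of \cite[Theorem 4.2]{ZS}, where the original and the compressed neuron receive the same data. Running it on every column of $W$ produces the compressed matrix $Q$.

\begin{algorithm}[ht]
\caption{\textsc{Compression}($\T,C,w,X$), from \cite{ZS}}
\label{algo}
\begin{algorithmic}
\State \textbf{Parameters:} A stochastic operator $\T$ and a scaling $C\geq1$.
\State \textbf{Input:} $w\in\R^{N_0}$ and $X\in\R^{m\times N_0}$.
\State \textbf{Output:} $q\in\R^{N_0}$, with error $u_{N_0}=Xw-Xq$.
\end{algorithmic}
\medskip
\begin{algorithmic}[1]
\State $u_0=0$
\For{$i=1$ to $N_0$}
\State $v_i=w_i+\langle u_{i-1},X_i\rangle/(C\|X_i\|^2)$
\State $q_i=\T(v_i)$
\State $u_i=u_{i-1}+(w_i-q_i)X_i$
\EndFor
\end{algorithmic}
\end{algorithm}

Splitting $w_i-q_i$ as $(w_i-v_i)+(v_i-q_i)$ puts the update in the form
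\begin{equation}\label{eq:u}
u_i=A_iu_{i-1}+\xi_ie_i,\qquad\text{where}\quad A_i=I-\frac{e_ie_i^\top}{C},\quad \xi_i=(v_i-q_i)\|X_i\|.
\end{equation}
Note that $A_i$ and $e_i$ are deterministic, and that $v_i$ is determined by $q_1,\dots,q_{i-1}$.

\section{Theoretical analysis}\label{theory}

We compare \eqref{eq:u} with the same recursion driven by Gaussian noise. The theorem follows from three identities, which are checked right after its proof.

\subsection{Main Theorem}

\begin{definition}[Convex order, see \cite{SS}]
For integrable random vectors $Y$ and $Z$ in $\R^n$, we write $Y\prec_{cx}Z$ if $\E f(Y)\leq\E f(Z)$ for every convex $f:\R^n\to\R$.
\end{definition}

A convex function has an affine minorant, so $\E f(Z)=+\infty$ unless $f(Z)$ is integrable. Only the integrable case therefore needs checking.

\begin{theorem}[{\cite[Theorem 4.2]{ZS}}]\label{thm:main}
Let $C\geq1$, and suppose that $\E[\T(v)]=v$ and $|\T(v)-v|\leq M$ for every $v\in\R$. For every $w\in\R^{N_0}$ and $1\leq t\leq N_0$, the error in Algorithm \ref{algo} obeys
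$$
u_t\prec_{cx}\mathcal{N}(0,\beta_tI),\qquad \beta_t=\frac{C\pi M^2}{2}\max_{1\leq i\leq t}\|X_i\|^2.
$$
\end{theorem}

\begin{proof}
Fix $t$. We may assume $M>0$, as otherwise $u_t=0$. Put $\sigma^2=\beta_t(2C-1)/C^2$. Take $G_0\sim\mathcal{N}(0,\beta_tI)$ and $g_1,\dots,g_t\sim\mathcal{N}(0,\sigma^2)$, independent of each other and of the algorithm, and set
\begin{equation}\label{eq:G}
G_i=A_iG_{i-1}+g_ie_i,\qquad 1\leq i\leq t.
\end{equation}
Since $A_i^2=I-\frac{2C-1}{C^2}e_ie_i^\top$, we have $\beta_tA_i^2+\sigma^2e_ie_i^\top=\beta_tI$, so every $G_i$ has law $\mathcal{N}(0,\beta_tI)$.

Let $b=\E|g_1|=\sigma\sqrt{2/\pi}$. As $\sigma^2\geq\beta_t/C$, we have $b\geq M\|X_i\|\geq|\xi_i|$ for $i\leq t$. Hence
$$
D=\prod_{i=1}^t\Big(1+\frac{\xi_i\sgn(g_i)}{b}\Big)
$$
is nonnegative and bounded. Let $\E_g$ average over $G_0,g_1,\dots,g_t$ with the run of the algorithm held fixed, and let $\E_{\T}$ do the reverse. By Lemma \ref{lem:identities} below, $\E_{\T}D=\E_gD=1$ and $\E_g[DG_t]=u_t$. For convex $f$ with $f(G_t)$ integrable, Jensen's inequality for the probability density $D$ and Fubini's theorem now give
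\[
\E f(u_t)=\E_{\T}f\big(\E_g[DG_t]\big)\leq\E_{\T}\E_g\big[Df(G_t)\big]=\E_g\big[f(G_t)\,\E_{\T}D\big]=\E f(G_t).\qedhere
\]
\end{proof}

\subsection{A Technical Lemma}

\begin{lemma}\label{lem:identities}
With the notation above, $\E_{\T}D=1$, $\E_gD=1$, and $\E_g[DG_i]=u_i$ for $0\leq i\leq t$.
\end{lemma}

\begin{proof}
First fix the Gaussian variables. Given $q_1,\dots,q_{i-1}$, the first $i-1$ factors of $D$ are determined, and the $i$-th has mean $1$ because $\T$ is unbiased. Averaging out the factors from last to first gives $\E_{\T}D=1$.

Now fix the run of the algorithm. The factors of $D$ then have mean $1$ and are independent of each other and of $G_0$, and only the $i$-th involves $g_i$. Thus
$$
\E_gD=1,\qquad \E_g[DG_0]=0,\qquad \E_g[Dg_i]=\E g_i+\frac{\xi_i\,\E|g_i|}{b}=\xi_i.
$$
Multiplying \eqref{eq:G} by $D$ and applying $\E_g$ shows that the vectors $\E_g[DG_i]$ satisfy the recursion \eqref{eq:u}. They start at $0$, so they equal the $u_i$.
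\end{proof}

\begin{remark}
The steps of the earlier proof drop out for two reasons. First, $D$ handles all $t$ rounding errors at once, so no ordering is passed from one step to the next. This removes the induction in \cite[Lemma 4.4]{ZS} and the rules for linear images, conditional sums, and bounded scalars that it needs. Second, $D$ does not involve $G_0$, so the comparison process can start in its stationary law at no cost. This removes the covariance bound \cite[Lemma 4.5]{ZS}, the comparison between Gaussians, and the appeal to transitivity. The sizes of the columns and of the rounding errors matter only in checking that $|\xi_i|\leq b$.
\end{remark}

\begin{remark}
The proof gives slightly more than \cite[Theorem 4.2]{ZS} states. The hypothesis $\|w\|_\infty<K$ made there is not needed. Replacing $\beta_t$ by $\frac{C}{2C-1}\beta_t$ throughout gives $b=M\max_{i\leq t}\|X_i\|$, which still suffices, so the theorem holds with this variance too. (The covariance computation in \cite{ZS} has the same slack.) Finally, one weight $D$ serves all $i\leq t$, so the same use of Jensen's inequality compares whole trajectories: $(u_1,\dots,u_t)\prec_{cx}(G_1,\dots,G_t)$.
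\end{remark}

\section{Quantization and Pruning}\label{applications}

We close by recording how the applications in \cite{ZS} follow from Theorem \ref{thm:main}. The operators and the union bound argument are taken from that paper. Assume that all entries of $W$ lie in $[-K,K]$, with $K>0$.

\subsection{Choice of $\T$}

For one-bit quantization, $\T$ rounds its input to one of the two adjacent points of $2K+4K\Z$, with the probabilities that preserve the mean. Here $M=4K$.

For pruning, fix $0<c\leq1$. An input with $|z|>cK$ is left alone. Any other input becomes $\sgn(z)U$, with $U$ uniform on $[cK,K]$, with probability $2|z|/((1+c)K)$, and becomes $0$ otherwise. This operator is unbiased with $M=K$.

For quantization with pruning, one prunes and then rounds without bias to an adjacent point of $2K\Z$. The composition is unbiased, and its input and output lie in a common interval $[2Kk,2K(k+1)]$ with $k\in\Z$, so $M=2K$.

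\subsection{Error analysis}

\begin{proposition}\label{prop:layer}
Let $C,p\geq1$, let $\rho$ be $1$-Lipschitz, and obtain $Q$ from $W$ using one of the three operators above. Outside an event of probability at most $2mN_1N_0^{-p}$,
$$
\max_{j,k}|\rho(XW)_{jk}-\rho(XQ)_{jk}|\leq M\sqrt{\pi Cp\log N_0}\,\max_{i}\|X_i\|.
$$
Moreover, outside an event of probability at most
$$
2N_1\sum_{t=2}^{N_0}\exp\Big(-\frac{CK^2\|X_t\|^2}{\pi M^2\max_{i<t}\|X_i\|^2}\Big),
$$
all entries of $Q$ lie in $\{\pm2K\}$ for the first operator, and in $\{0,\pm2K\}$ for the third.
\end{proposition}

\begin{proof}
Fix a neuron, a unit vector $\theta$, and $a\geq0$. Applying Theorem \ref{thm:main} to the convex functions $u\mapsto\exp(\pm a\langle u,\theta\rangle/\beta_t)$ and using Markov's inequality, we get
\begin{equation}\label{eq:tail}
\P\big(|\langle u_t,\theta\rangle|>a\big)\leq2e^{-a^2/(2\beta_t)}.
\end{equation}
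For the first claim, take $t=N_0$ and $a^2=2p\beta_{N_0}\log N_0$, sum over the $m$ coordinate directions and the $N_1$ neurons, and use the Lipschitz bound on $\rho$.

For the second, $q_t$ lies in the stated set whenever $|v_t|\leq2K$. This always holds for $t=1$, and for $t\geq2$ it can fail only if $|\langle u_{t-1},e_t\rangle|>CK\|X_t\|$. Bound the probability of this event by \eqref{eq:tail} and sum over $t$ and the neurons.
\end{proof}

\end{document}
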